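\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\title{\textbf{Functional Difference-in-Differences with\\ Informative Observation Times}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider functional difference-in-differences when the two periods are measured at different times and a unit's times may depend on its baseline curve. The baseline then neither cancels within units nor averages out across them. Assuming that mean changes do not depend on the times, we determine the minimax error for $n$ units and $m$ measurements per period, including all logarithmic factors. For fixed $m$, an effect of smoothness $\gamma$, and baselines of H\"older smoothness $1\leq\kappa\leq m$, the $L^2$ error has order $\{n(\log n)^{\lfloor\kappa\rfloor-1}\}^{-\gamma/(3\gamma+1)}$. Each derivative after the first thus multiplies the effective sample size by exactly one logarithm. The exponent persists under arbitrarily weak selection of times. If the baseline's $H^1$ norm has only a bounded second moment, the error has order $(\log n)^{-1/2}$; with any lower moment, the effect is not identified. We also find the sampling density that is necessary and sufficient for full-curve efficiency in the uniform norm, and establish multiplier bands at that density.
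\end{abstract}

\section{Introduction}\label{sec:intro}
People often decide when their outcomes are recorded. A patient may check blood glucose at the hours when it usually peaks, and the hours sampled before an intervention rarely match those sampled afterward. Difference-in-differences (DiD) allows treatment to depend on a unit's persistent level. It is natural to allow the observation times to depend on that level as well. For a scalar outcome the level disappears on subtraction. For a curve, subtraction requires two measurements at the same argument, and with continuously distributed times there are none.

\citet{nie2026} extend the doubly robust DiD estimator of \citet{santanna2020} to curves and derive its efficient influence function and simultaneous bands. They remove the baseline by estimating every curve with error $o_p(n^{-1/2})$. Their sufficient conditions are $m\gg n\log n$ measurements for curves in a known finite span, or $m\gg n^{5/2}\log n$ equally spaced measurements for twice differentiable curves. When times are independent of the curves, pooling across units is much less demanding: a mean of smoothness $\gamma$ has minimax error $n^{-1/2}+(nm)^{-\gamma/(2\gamma+1)}$ \citep{cai2011}; see also \citet{zhang2016}. Work on informative times typically specifies a model for the observation intensity \citep{lin2004,weaver2023,xu2024}. We ask what DiD can achieve without such a model.

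Comparing nearly coincident observations is familiar in panel econometrics \citep{kyriazidou1997,graham2012}. The closest minimax analysis is that of \citet{gao2020}, who study heterogeneous effects with one baseline function, of smoothness at most one under random design. They discard poor matches in estimation and conceal the effect in the baseline for the lower bound. We use both ideas, and our exponent for $\kappa\leq1$ is the panel counterpart of theirs. Smoother baselines improve the exponent for conditional effects \citep{kennedy2024,liu2026}, and \citet{hou2026} exploit smoothness under rough designs through local contrasts that cancel polynomials. In these later models, a single baseline is fixed before the design is drawn. Here each unit has its own baseline, which may depend on its times, and the role of smoothness changes.

We show that the usefulness of a measurement is governed by a product of distances to its neighbors. If the product is small, interpolation removes the baseline. Otherwise, a smooth baseline can absorb the effect at that time without altering any other measurement. The distribution of this product yields matching risk bounds in $L^2$ and the uniform norm for H\"older baselines, and in $L^2$ for Sobolev baselines. It also gives the exact sampling threshold for efficient inference. For twice differentiable baselines, that threshold is $n^{1/4}\log n$ when $\gamma=2$ and $n^{(\gamma+1)/(6\gamma)}$ when $\gamma>2$.

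Section~\ref{sec:method} describes the model and estimator, Sections~\ref{sec:theory}--\ref{sec:inference} state the results, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}
\subsection{Setup and Notation}
There are $n$ i.i.d.\ units with covariates $X_i$, group indicator $D_i$, and curves $Y_{i0},Y_{i1}$ on $[0,1]$. Put $\Delta Y=Y_1-Y_0$ and $W=(\Delta Y,D,X)$. We observe $(D_i,X_i)$, the \emph{schedule} $S_i=(t_{iTj})_{T,j}$, and
\[
 Z_{iTj}=Y_{iT}(t_{iTj})+\varepsilon_{iTj},\qquad T=0,1,\quad j=1,\ldots,m.
\]
For $\kappa>0$, write $\ell=\lceil\kappa\rceil$ and $\kappa'=\kappa-\ell+1\in(0,1]$. On an interval $B$, define
\[
 [f]_{\kappa,B}=\sup_{s\ne t\in B}\frac{|f^{(\ell-1)}(s)-f^{(\ell-1)}(t)|}{|s-t|^{\kappa'}},\qquad
 \|f\|_{C^\kappa}=\max_{j<\ell}\|f^{(j)}\|_\infty+[f]_{\kappa,[0,1]}.
\]
Let $H^\ell$ be the $L^2$ Sobolev space of order $\ell$ and $\cV=H^1$, so that $\|f\|_\infty\leq\sqrt2\|f\|_{\cV}$. Constants $c,C$ and those implicit in $\asymp$ depend only on the fixed model parameters. They do not depend on $m$ unless $m$ is declared fixed.

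\subsection{Target Estimand}
The target is the functional average treatment effect on the treated (fATT), $\tau_0=\E(Y_1^1-Y_1^0\mid D=1)$, where superscripts denote treatment regimes. Write $\mu_d(x)=\E(\Delta Y\mid D=d,X=x)$, $\pi_0(x)=P(D=1\mid X=x)$, and $p_0=P(D=1)$. Throughout we maintain the causal conditions of \citet{nie2026}: consistency, no interference or anticipation, overlap $c_0\leq\pi_0\leq1-c_0$ with $0<c_0<1/2$, and equality of $\E(Y_1^0-Y_0^0\mid X,D)$ across groups. These give
\begin{equation}\label{eq:target}
 \tau_0=\E\{\mu_1(X)-\mu_0(X)\mid D=1\}.
\end{equation}

\subsection{Identification}
Recovering \eqref{eq:target} from the measurements requires a condition on the schedule.
\begin{assumption}[Observation process]\label{ass:obs}
For constants $A\geq2$ and $\sigma_\varepsilon>0$:
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item \textit{Parallel changes across schedules.} $\E(\Delta Y\mid D,X,S)=\mu_D(X)$.
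\item \textit{Dispersed times.} Given $(D,X)$ and some latent variable $\Xi$, the $2m$ times are independent, with unknown densities taking values in $[1/A,A]$.
\item \textit{Measurement error.} Given $(Y_0,Y_1,D,X,S)$, the errors are independent, centered, and sub-Gaussian with variance proxy $\sigma_\varepsilon^2$.
\end{enumerate}
\end{assumption}
Condition (T1) treats the schedule as DiD treats group membership: it may predict levels but not changes. Condition (T2) restricts only the law of $S$ given $(D,X)$. The variable $\Xi$ may be the baseline itself, and further dependence between $Y_0$ and $S$ is allowed.

Pooling is biased under this assumption. For example, take uniform times with period averages $\bar t_0,\bar t_1$, and let $Y_0(t)=Dt\operatorname{sign}(\bar t_1-\bar t_0)$. The DiD of pooled means then has bias $\E|\bar t_1-\bar t_0|\asymp m^{-1/2}$. Without quantitative control of the baseline, no method can succeed.

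\begin{proposition}[Failure of identification]\label{prop:ident}
Fix $m\geq1$, $0<p<2$, and $L>0$. There are two laws satisfying Assumption~\ref{ass:obs} that have different constant fATTs and the same observed-data distribution. Under both, $Y_0$ is infinitely differentiable, $\|Y_0\|_\infty\leq L$, and $\E\|Y_0\|_{H^1}^p\leq L^p$.
\end{proposition}
Theorem~\ref{thm:sobolev} below shows that $p=2$ permits uniformly consistent estimation.

\subsection{Screened Contrasts}\label{sec:screen}
Suppose $m\geq\ell$. For a point $t$ and $\ell$ other points at distances $h_1\leq\cdots\leq h_\ell$ from it, define
\begin{equation}\label{eq:gauge}
 \Pi=h_1\cdots h_{\ell-1}\,h_\ell^{\kappa'}.
\end{equation}
Divide $[0,1]$ into $m$ equal \emph{bins}. A bin is eligible for a unit if it contains at least one of its post-period times and at least $\ell$ of its pre-period times. In each eligible bin, designate at random one post-period time $t$ and $\ell$ pre-period times. For a tolerance $\delta>0$, retain the bin if
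\begin{equation}\label{eq:rule}
 \Pi\leq\delta\qquad\text{and}\qquad h_{j+1}\geq2h_j\quad(1\leq j<\ell).
\end{equation}
Interpolate the designated pre-period measurements by a polynomial of degree less than $\ell$, and subtract its value at $t$ from the post-period measurement. The resulting \emph{contrast} is
\begin{equation}\label{eq:contrast}
 R=\Delta Y(t)+\beta+\widetilde\varepsilon,\qquad |\beta|\leq[Y_0]_{\kappa,B}\,\Pi,
\end{equation}
where $B$ is the bin and $\beta$ is the interpolation error for $Y_0$ (Lemma~\ref{lem:interp}). The second condition in \eqref{eq:rule} bounds the interpolation weights. Since different contrasts use different measurements, the errors $\widetilde\varepsilon$ are conditionally independent, centered, and uniformly sub-Gaussian.

Put $F_\kappa(u)=1$ for $u>1$ and, for $0<u\leq1$,
\begin{equation}\label{eq:F}
 F_\kappa(u)=
 \begin{cases}
 u^{1/\kappa},&\kappa\leq1,\\[2pt]
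 u\sum_{j=0}^{\lfloor\kappa\rfloor-1}\{\log(1/u)\}^j/j!,&\kappa\geq1.
 \end{cases}
\end{equation}
For $\kappa\geq1$ this is the distribution function of a product of $\lfloor\kappa\rfloor$ independent uniform variables, and it is concave.

A retention rule based on the designated times has \emph{intensity} $\lambda$ if its retention probability is $\asymp\lambda/m$, uniformly over $t$ in the bin, when the designated pre-period times are independent and uniform there. By Lemma~\ref{lem:volume}, rule \eqref{eq:rule} has intensity
\begin{equation}\label{eq:lambda}
 \lambda=mF_\kappa(m^\kappa\delta).
\end{equation}

\subsection{Estimator}\label{sec:estimator}
First let $X$ be discrete, and fix a stratum $(D,X)=(d,x)$. Let $\gamma$ be the smoothness of $\mu_d(x)$ and $r=\lceil\gamma\rceil$. Partition $[0,1]$ into \emph{cells} of length $b$, with $1/b$ an integer, and each cell into $2r$ equal subintervals. Group the stratum's units into batches of size $g=\lceil C_0/(\lambda b)\rceil$, discarding any remainder, and put $\nu=g\lambda b$.

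A batch is \emph{regular} on a cell if each subinterval contains between $\nu/C_1$ and $C_1\nu$ of its contrasts. Lemma~\ref{lem:count} supplies $C_0$ and $C_1$. On each cell, fit a least-squares polynomial of degree less than $r$ to each regular batch. Let $\widehat\mu_d(x)$ be the average of these fits, or zero if there are no batches or fewer than half are regular. Finally, set
\begin{equation}\label{eq:est}
 \widehat\tau=\sum_x\widehat P(X=x\mid D=1)\{\widehat\mu_1(x)-\widehat\mu_0(x)\},
\end{equation}
using empirical frequencies. We truncate this curve to $[-2L,2L]$, with $L$ as in Assumption~\ref{ass:change}.

\section{Asymptotic Theory}\label{sec:theory}
\subsection{Assumptions}
\begin{assumption}[Change curves]\label{ass:change}
For some $\gamma\geq1$ and $L>0$, $\|\Delta Y\|_{\cV}\leq L$ almost surely and $\|\mu_d(x)\|_{C^\gamma}\leq L$ for all $d,x$.
\end{assumption}
\begin{assumption}[Strata]\label{ass:strata}
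The covariate is discrete, possibly constant, and $P(D=d,X=x)\geq1/A$ for both $d$ and every $x$ in its support.
\end{assumption}
Assumption~\ref{ass:strata} isolates the cost of the schedule from that of covariate adjustment; it is dropped in Section~\ref{sec:inference}. Among laws satisfying Assumptions~\ref{ass:obs}--\ref{ass:strata}, let $\cP(C^\kappa)$ contain those with $\|Y_0\|_{C^\kappa}\leq L$ almost surely, and $\cP(H^\ell)$ those with $\E\|Y_0\|_{H^\ell}^2\leq L^2$. Define
\[
 \cR_2(\cP)=\inf_{\widehat\tau}\sup_{P\in\cP}(\E\|\widehat\tau-\tau_0\|_2^2)^{1/2},\qquad
 \cR_\infty(\cP)=\inf_{\widehat\tau}\sup_{P\in\cP}\E\|\widehat\tau-\tau_0\|_\infty,
\]
where the infima range over all estimators, and put
\[
 \rho_0=(nm)^{-\gamma/(2\gamma+1)},\qquad \Lambda_s=\log\{e+(m^s\rho_0)^{-1}\}.
\]
All risk bounds hold for $n\geq n_0$, with $n_0$ depending only on the fixed parameters.

\subsection{H\"older Baselines}
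Let $\rho$ and $\rho_\infty$ be the unique positive solutions of
\begin{equation}\label{eq:rho}
 nmF_\kappa(m^\kappa\rho)\,\rho^{2+1/\gamma}=1,\qquad
 nmF_\kappa(m^\kappa\rho_\infty)\,\rho_\infty^{2+1/\gamma}=\log n.
\end{equation}
\begin{theorem}[Minimax rates]\label{thm:holder}
For every $\kappa>0$, uniformly over $m\geq\lceil\kappa\rceil$,
\[
 \cR_2\{\cP(C^\kappa)\}\asymp n^{-1/2}+\rho,\qquad
 \cR_\infty\{\cP(C^\kappa)\}\asymp n^{-1/2}+\rho_\infty.
\]
Estimator \eqref{eq:est} attains these rates with $\delta=\rho$ and $\delta=\max(\rho_\infty,1/n)$, respectively, and $1/b=\lceil\delta^{-1/\gamma}\rceil$. Explicitly,
\begin{equation}\label{eq:explicit}
 \rho\asymp\rho_0+
 \begin{cases}
 (nm^2)^{-1/(2+1/\gamma+1/\kappa)},&\kappa\leq1,\\[2pt]
 \bigl(nm^{\kappa+1}\Lambda_\kappa^{\lfloor\kappa\rfloor-1}\bigr)^{-\gamma/(3\gamma+1)},&\kappa\geq1.
 \end{cases}
\end{equation}
\end{theorem}
For fixed $m$, the exponent of $n$ stops improving at $\kappa=1$. A cluster of $k\leq\kappa$ neighbors within distance $h$ gives bias $h^k$, but it also occurs with probability of order $h^k$. Higher-order cancellation at a single scale therefore gains nothing over a close pair. The improvement comes from clusters whose distances lie on different scales. Of order $\{\log(1/\delta)\}^{k-1}$ dyadic configurations have $h_1\cdots h_k\asymp\delta$, and each contributes a comparable amount.

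The lower bound in Theorem~\ref{thm:holder} uses strong dependence between baseline and schedule. The slower exponent does not require it. Fix $m$ and $\epsilon>0$. Let $\mathcal Q_\epsilon$ contain the laws satisfying Assumptions~\ref{ass:obs}--\ref{ass:strata} for which $X$ is constant, $\Delta Y=D\tau_0$, and $S$ is uniform and independent of $D$. Require also that $Y_0$ be a polynomial of degree less than $2m$ whose coefficient density, given $(D,S)$, is within a factor $e^{\pm\epsilon}$ of the standard Laplace product density. By Bayes' rule, the density of $S$ given the curves and $D$ lies in $[e^{-2\epsilon},e^{2\epsilon}]$.

\begin{proposition}[Weak selection]\label{prop:weak}
For fixed $m\geq1$ and $\epsilon>0$,
\[
 c\{n(\log n)^{2m-2}\}^{-\gamma/(3\gamma+1)}\leq\cR_2(\mathcal Q_\epsilon)\leq Cn^{-\gamma/(3\gamma+1)}.
\]
\end{proposition}

\subsection{Sobolev Baselines}
\citet{nie2026} formulate smoothness of the change curve through a second moment in $H^1$. Such a condition on the baseline allows roughness to concentrate on the few units whose times nearly coincide.
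\begin{theorem}[Rates under a moment bound]\label{thm:sobolev}
For every integer $\ell\geq1$, uniformly over $m\geq\ell$,
\[
 \cR_2\{\cP(H^\ell)\}\asymp n^{-1/2}+\rho_0+
 \begin{cases}
 m^{-1}\Lambda_1^{-1/2},&\ell=1,\\[2pt]
 \bigl(nm^{2\ell+1}\Lambda_\ell^{2\ell-4}\bigr)^{-\gamma/(4\gamma+1)},&\ell\geq2.
 \end{cases}
\]
\end{theorem}
For $\ell\geq2$, rule \eqref{eq:rule} with $\kappa=\ell-1/2$ is rate optimal. For $\ell=1$, tightening the tolerance does not reduce the bias bound. We instead average estimators based on pairs at many distance scales, among which the baseline must divide its roughness. Table~\ref{tab:rates} summarizes both theorems.

\begin{table}[htbp]
\centering\small
\caption{Orders of the minimax $L^2$ error and of the smallest $m$ giving error $O(n^{-1/2})$. The last column assumes that $\gamma$ exceeds the baseline smoothness. The first row is the benchmark of \citet{cai2011}.}\label{tab:rates}
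\begin{tabular}{lll}
\toprule
Model & Error for fixed $m$ & Required $m$\\
\midrule
Independent times & $n^{-\gamma/(2\gamma+1)}$ & $n^{1/(2\gamma)}$\\
$C^\kappa$, $\kappa\geq1$ & $(n\log^{\lfloor\kappa\rfloor-1}n)^{-\gamma/(3\gamma+1)}$ & $\{n^{(\gamma+1)/(2\gamma)}/\log^{\lfloor\kappa\rfloor-1}n\}^{1/(\kappa+1)}$\\
$C^\kappa$, $\kappa<1$ & $n^{-1/(2+1/\gamma+1/\kappa)}$ & $n^{1/(4\gamma)+1/(4\kappa)}$\\
$H^\ell$, $\ell\geq2$ & $(n\log^{2\ell-4}n)^{-\gamma/(4\gamma+1)}$ & $\{n^{(2\gamma+1)/(2\gamma)}/\log^{2\ell-4}n\}^{1/(2\ell+1)}$\\
$H^1$ & $(\log n)^{-1/2}$ & $(n/\log n)^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Inference and Confidence Bands}\label{sec:inference}
\subsection{Cross-fitted Estimation}
Now allow general covariates and let $m=m_n\geq\ell$. Use the uniform-norm tuning of Theorem~\ref{thm:holder}, with each unit forming its own batch. Let $\widehat{\Delta Y}_i$ be the fitted polynomial on cells where unit $i$ is regular, and zero elsewhere. We insert these curves into the doubly robust score of \citet{nie2026}. For $i$ in fold $k$, put
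\[
 \widehat w_i=D_i-\frac{(1-D_i)\widehat\pi^{(-k)}(X_i)}{1-\widehat\pi^{(-k)}(X_i)},\qquad
 \widehat q_i=\widehat w_i\{\widehat{\Delta Y}_i-\widehat\mu_0^{(-k)}(X_i)\},\qquad
 \widehat\tau_{\rm DR}=\frac{\sum_i\widehat q_i}{n\widehat p},
\]
where $\widehat p=n^{-1}\sum_iD_i$. With $w_0$ denoting the weight at $\pi_0$, their full-curve efficient influence function is
\[
 \phi(W)=p_0^{-1}[w_0\{\Delta Y-\mu_0(X)\}-D\tau_0].
\]
\begin{assumption}[Nuisance fits]\label{ass:nuis}
There are a fixed number of balanced folds, chosen independently of the data. Both fits use only records outside fold $k$. The propensity fit uses only $(D,X)$ and takes values in $[c,1-c]$. With norms taken over $P_X$, for each $k$,
\begin{gather*}
 \|\widehat\pi^{(-k)}-\pi_0\|_{L^2}+\|\widehat\mu_0^{(-k)}-\mu_0\|_{L^2(\cV)}=o_p(1),\\
 \|\widehat\pi^{(-k)}-\pi_0\|_{L^2}\,\sup_t\|\widehat\mu_0^{(-k)}(\cdot)(t)-\mu_0(\cdot)(t)\|_{L^2}=o_p(n^{-1/2}).
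\end{gather*}
\end{assumption}
For example, suppose Assumption~\ref{ass:strata} holds and $\gamma>1$. Use clipped training frequencies for $\pi_0$. For $\mu_0(x)$, use a uniformly nearest element of the $C^\gamma$ ball to the training estimate of Section~\ref{sec:estimator}. This fit is uniformly consistent by Proposition~\ref{prop:upper}, and hence consistent in $\cV$ because the ball is compact there.

\subsection{Sampling Threshold and Simultaneous Bands}
Define
\[
 m_n^*=
 \begin{cases}
 n^{1/(4\gamma)+1/(4\kappa)}(\log n)^{1/2},&\kappa<1,\\[2pt]
 \{n^{(\gamma+1)/(2\gamma)}(\log n)^{2-\lfloor\kappa\rfloor}\}^{1/(\kappa+1)},&1\leq\kappa<\gamma,\\[2pt]
 n^{1/(2\gamma)}\log n,&\kappa\geq\gamma.
 \end{cases}
\]
Set $\widehat\phi_i=(\widehat q_i-D_i\widehat\tau_{\rm DR})/\widehat p$ and $\widehat\sigma^2(t)=n^{-1}\sum_i\widehat\phi_i(t)^2$. For independent standard normal $\xi_i$, let $\widehat c_{1-\alpha}$ be the conditional $(1-\alpha)$ quantile of $\|n^{-1/2}\sum_i\xi_i\widehat\phi_i/\widehat\sigma\|_\infty$. Let $\mathbb Z$ be the centered Gaussian process with the covariance of $\phi$, and let $\sigma^2(t)$ be its variance.

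\begin{theorem}[Exact threshold for efficiency]\label{thm:eff}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose $m_n/m_n^*\to\infty$. Along any sequence of laws satisfying Assumptions~\ref{ass:obs}, \ref{ass:change}, and \ref{ass:nuis} with $\|Y_0\|_{C^\kappa}\leq L$,
\begin{equation}\label{eq:linear}
 \Bigl\|\sqrt n(\widehat\tau_{\rm DR}-\tau_0)-\frac1{\sqrt n}\sum_i\phi(W_i)\Bigr\|_\infty=o_p(1).
\end{equation}
\item Suppose also that the law of $W$ is fixed, $\inf_t\sigma(t)>0$, and the distribution function of $\|\mathbb Z/\sigma\|_\infty$ is continuous and strictly increasing near its $(1-\alpha)$ quantile. Then the band $\widehat\tau_{\rm DR}\pm\widehat c_{1-\alpha}\widehat\sigma/\sqrt n$ covers $\tau_0$ on all of $[0,1]$ with probability tending to $1-\alpha$.
\item If $m_n/m_n^*\not\to\infty$, every estimator violates \eqref{eq:linear} along some sequence in $\cP(C^\kappa)$. This remains true when $\pi_0$ and $\mu_0$ are known and $\sigma$ is a positive constant.
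\end{enumerate}
\end{theorem}
When $\kappa<\gamma$ and $m_n$ is near the threshold, the retained fraction $\lambda/m_n$ decreases polynomially in $n$. The estimator discards almost all measurements and still attains the full-curve covariance bound.

\section{Discussion}\label{sec:discussion}
DiD tolerates observation times that select on a unit's baseline curve, at a cost determined by the function $F_\kappa$. In sparse designs, even weak selection changes the rate exponent, and H\"older smoothness beyond one derivative recovers only logarithms. In dense designs, a small fraction of well-placed measurements is enough for efficiency.

The estimators use the smoothness orders and model constants, and designating one cluster per bin sacrifices a constant factor. We have not studied adaptive tuning or finite-sample performance. With continuous covariates, our results cover the efficient regime only; in sparser designs the cost of nuisance estimation may interact with that of the schedule.

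\appendix
\section*{Appendix: Proofs}
Fix an infinitely differentiable function $\chi$ with compact support in $(-1,1)$, $0\leq\chi\leq1$, and $\chi(0)=1$.

\subsection*{Interpolation and the product of distances}
\begin{lemma}[Removing and concealing a value]\label{lem:interp}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $t,s_1,\ldots,s_\ell$ be distinct points of an interval $B$, with $h_j=|t-s_j|$ nondecreasing. The polynomial $Q$ of degree less than $\ell$ interpolating $f$ at the $s_j$ satisfies $|f(t)-Q(t)|\leq[f]_{\kappa,B}\Pi$. If $h_{j+1}\geq2h_j$ for all $j<\ell$, each interpolation weight at $t$ has absolute value at most $2^{\ell-1}$.
\item Let $S\subset[0,1]$ be a finite set of more than $\ell$ points. For $t\in S$, let $\Pi_t$ be \eqref{eq:gauge} computed from its $\ell$ nearest neighbors in $S$. There are infinitely differentiable functions $\psi_t$ with $\psi_t(s)=\1(s=t)$ on $S$ such that, for all real $c_t$,
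\[
 \Bigl\|\sum_tc_t\psi_t\Bigr\|_{C^\kappa}\leq C\max_t\frac{|c_t|}{\Pi_t}.
\]
If $\kappa=\ell-1/2$, then also $\|\sum_tc_t\psi_t\|_{H^\ell}^2\leq C\sum_tc_t^2/\Pi_t^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Newton's formula gives $f(t)-Q(t)=f[s_1,\ldots,s_\ell,t]\prod_j(t-s_j)$. Order these $\ell+1$ points as $z_0<\cdots<z_\ell$. The recursion and mean value theorem for divided differences give
\[
 |f[z_0,\ldots,z_\ell]|=\frac{|f^{(\ell-1)}(y)-f^{(\ell-1)}(y')|}{(\ell-1)!\,(z_\ell-z_0)}
 \leq[f]_{\kappa,B}(z_\ell-z_0)^{\kappa'-1}
\]
for some $y,y'\in[z_0,z_\ell]$. Since $z_\ell-z_0\geq h_\ell$, the error bound follows. The weight of $s_j$ is $\prod_{i\ne j}(t-s_i)/(s_j-s_i)$. Separation implies $|s_j-s_i|\geq\max(h_i,h_j)/2$, so each factor has absolute value at most two.

For (ii), let $s_1,\ldots,s_\ell$ be the ordered nearest neighbors of $t$ and define
\[
 \psi_t(z)=\chi\Bigl(\frac{z-t}{h_\ell}\Bigr)\prod_{j<\ell}\frac{z-s_j}{t-s_j}.
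\]
The product vanishes at $s_1,\ldots,s_{\ell-1}$, and the cutoff vanishes at all remaining points other than $t$. In the variable $y=(z-t)/h_\ell$, this function equals $\pm(h_\ell^\kappa/\Pi_t)\chi(y)\prod_{j<\ell}(y-y_j)$, with $|y_j|\leq1$. Hence
\[
 \|\psi_t^{(j)}\|_\infty\leq Ch_\ell^{\kappa-j}/\Pi_t,\qquad 0\leq j\leq\ell.
\]
Use $j=\ell$ for increments shorter than $h_\ell$ and $j=\ell-1$ for longer ones. As $h_\ell\leq1$, this gives $\|\psi_t\|_{C^\kappa}\leq C/\Pi_t$. When $\kappa=\ell-1/2$, integration over the support gives $\|\psi_t\|_{H^\ell}\leq C/\Pi_t$.

If $z$ is in the support of $\psi_t$, fewer than $\ell$ other points of $S$ lie between $z$ and $t$, endpoints included. Thus each $z$ belongs to at most $2\ell$ supports. At most $4\ell$ terms contribute to any H\"older increment, which proves the first inequality. Pointwise Cauchy--Schwarz proves the second.
\end{proof}

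\begin{lemma}[Probability of a small product]\label{lem:volume}
The following hold uniformly in $t\in[0,1]$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $\ell$ independent uniform points and $u>0$, the probability that $\Pi\leq u$ and $h_{j+1}\geq2h_j$ for all $j<\ell$ is $\asymp F_\kappa(u)$.
\item If $S$ consists of $t$ and $2m-1$ independent uniform points, with $m\geq\ell$, then $P(\Pi_t\leq\delta)\leq CF_\kappa(m^\kappa\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V(u)$ be the volume of $\{0<h_1<\cdots<h_\ell<1:\Pi\leq u\}$. If $\ell=1$ or $\kappa$ is an integer, $V(u)=F_\kappa(u)/\ell!$. Otherwise $\lfloor\kappa\rfloor=\ell-1\geq1$, and concavity gives
\[
 V(u)\leq\int_0^1F_\kappa(uh^{-\kappa'})\,dh\leq F_\kappa(u)\int_0^1h^{-\kappa'}dh=\frac{F_\kappa(u)}{1-\kappa'}.
\]
Restricting to $h_{\ell-1}<1/2<h_\ell$ gives $V(u)\geq2^{-\ell}F_\kappa(u)/(\ell-1)!$. Thus $V\asymp F_\kappa$ in all cases.

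The distance from $t$ to a uniform point has density at most two, and at least one on $(0,1/2)$. The upper bound in (i) follows. The map $h_j\mapsto2^{j-\ell-1}h_j$ has constant Jacobian, decreases $\Pi$, and sends ordered vectors to separated vectors in $(0,1/2)^\ell$. This gives the lower bound. Rescaling a bin to unit length multiplies $\Pi$ by $m^\kappa$, so (i) proves \eqref{eq:lambda}.

In (ii), each distance exceeds $h$ with probability at most $1-h$. The smallest $\ell$ distances therefore have joint density at most $(4m)^\ell(1-h_\ell)^{m-1}$. The vector $v=(mh_1,\ldots,mh_\ell)$ has density at most $Ce^{-v_\ell}$. Splitting according to $j-1\leq v_\ell<j$ yields
\[
 P(\Pi_t\leq\delta)\leq C\sum_{j\geq1}e^{-j}j^\ell V(m^\kappa\delta/j^\kappa)\leq CF_\kappa(m^\kappa\delta).\qedhere
\]
\end{proof}

\subsection*{Error of the screened estimator}
\begin{lemma}[Regular batches]\label{lem:count}
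Under (T2) and a rule of intensity $\lambda$, there is $C_1$ such that, given its covariates and group labels, a batch is irregular on a given cell with probability at most $4re^{-\nu/C_1}$. For a regular batch, the least-squares weights at any point of the cell are bounded by $C/\nu$ in absolute value, and their absolute sum is at most $C$.
\end{lemma}
We choose $C_0=C_1\log(16r)$, so the probability above is at most $1/4$ when $\nu\geq C_0$.
\begin{proof}
Fix a unit and condition on $(D,X,\Xi)$. Let $N(J)$ count its contrasts in an interval $J$. For a bin $B$, let $E_B$ indicate eligibility. Since $m\geq\ell$ and each time falls in $B$ with probability at least $1/(Am)$, we have $\E E_B\geq c$.

Condition further on the bin of every time and on the designated indices. Positions remain independent, with densities within a factor $A^2$ of uniform on their bins. Eligible bins therefore contribute to $N(J)$ independently, with probabilities $\asymp\lambda|J\cap B|$. It follows that
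\[
 \E e^{N(J)}\leq e^{C\lambda|J|},\qquad
 \E e^{-N(J)}\leq\E\prod_B(1-c\lambda|J\cap B|E_B).
\]
The occupancy indicators of independently placed balls are negatively associated \citep{dubhashi1998}. In particular, for nonnegative nonincreasing functions of disjoint sets of these indicators, the expected product is at most the product of expectations. Thus $\E e^{-N(J)}\leq e^{-c\lambda|J|}$. Multiply these bounds over the $g$ units and apply Markov's inequality to each of the $2r$ subintervals. This proves the probability bound for large $C_1$. Jensen's inequality also gives $\E N([0,1])\leq C\lambda$.

Rescale the cell to $[0,1]$ and put $v(t)=(1,t,\ldots,t^{r-1})^\top$. A regular batch supplies at least $\nu/C_1$ disjoint $r$-tuples having one point in each odd-numbered subinterval. Points within a tuple are $1/(2r)$-separated, so its Vandermonde matrix has smallest singular value at least $c$. The Gram matrix $\Gamma=\sum_jv(t_j)v(t_j)^\top$ therefore has smallest eigenvalue at least $c\nu$. Each weight $v(t)^\top\Gamma^{-1}v(t_j)$ is at most $C/\nu$ in absolute value, and there are at most $2rC_1\nu$ of them.
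\end{proof}

\begin{proposition}[Risk within a stratum]\label{prop:upper}
Suppose Assumptions~\ref{ass:obs}--\ref{ass:change} hold. Condition on all $(D_i,X_i)$, and consider a stratum with at least $n/(2A)$ units and mean change $\mu$. For a rule of intensity $\lambda$, let $\mathcal B=\E\sum\beta^2$, where the sum runs over one unit's contrasts. Then
\begin{equation}\label{eq:upper2}
 \E\|\widehat\mu-\mu\|_2^2\leq C\Bigl(\frac1n+b^{2\gamma}+\frac1{n\lambda b}+\frac{\mathcal B}{\lambda}\Bigr).
\end{equation}
If every $|\beta|\leq L\delta$ and $1/n\leq b\leq1/\log n$, then
\begin{equation}\label{eq:upperinf}
 \E\|\widehat\mu-\mu\|_\infty\leq C\Bigl\{n^{-1/2}+b^\gamma+\Bigl(\frac{\log n}{n\lambda b}\Bigr)^{1/2}+\delta\Bigr\}.
\end{equation}
\end{proposition}
\begin{proof}
Let $G$ be the number of batches. If $G=0$, then $n\lambda b\leq C$ and both bounds are trivial. Otherwise,
\[
 G\nu\geq cn\lambda b,\qquad G^{-1}\leq C\{n^{-1}+(n\lambda b)^{-1}\}.
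\]
Let $G_I$ count the regular batches on cell $I$. By Lemma~\ref{lem:count} and Hoeffding's inequality, $P(G_I<G/2)\leq e^{-G/8}$. Cells with $G_I<G/2$ contribute at most $C/G$ to \eqref{eq:upper2} and at most $L\min(1,ne^{-G/8})$ to \eqref{eq:upperinf}. The latter is at most $L/n$ if $G\geq16\log n$. Otherwise $n\lambda b\leq C\log n$, and it is absorbed by the third term of \eqref{eq:upperinf}.

On every other cell, $\widehat\mu(t)=\sum_j\omega_j(t)R_j$. The weights depend only on schedules and designations, reproduce polynomials of degree less than $r$, and satisfy
\[
 \max_j|\omega_j(t)|\leq C/(n\lambda b),\qquad \sum_j|\omega_j(t)|\leq C.
\]
Write $e_i=\Delta Y_i-\mu$, and let $i(j)$ be the unit supplying contrast $j$. Taylor expansion of $\mu$ and \eqref{eq:contrast} give
\begin{equation}\label{eq:decomp}
 \widehat\mu(t)-\mu(t)=O(b^\gamma)+\sum_j\omega_j(t)\beta_j+\sum_j\omega_j(t)\widetilde\varepsilon_j+\sum_j\omega_j(t)e_{i(j)}(t_j).
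\end{equation}
The square of the first sum is at most $C(n\lambda b)^{-1}\sum_{t_j\in I}\beta_j^2$. Integrating over cells and taking expectations gives $C\mathcal B/\lambda$. Given schedules and designations, the second sum is centered and sub-Gaussian with variance proxy $C/(n\lambda b)$. By (T1), the third consists of at most $G$ independent centered batch contributions, each bounded by $C/G$. This proves \eqref{eq:upper2}.

For \eqref{eq:upperinf}, the first sum is at most $C\delta$. The other two are polynomials on each cell, so their suprema are bounded by a constant times their maxima over $r$ equally spaced points per cell. There are at most $rn$ such points. The sub-Gaussian maximal inequality handles the second sum. It also handles the third when $g>1$, because then $G\geq cn\lambda b$.

Suppose $g=1$, so that $G\asymp n$ and $\nu=\lambda b$. Let $\cL_i$ be unit $i$'s least-squares smoother, put $f_I=1-G_I/G$, and set $\bar e=G^{-1}\sum_ie_i$. The third sum minus $\bar e(t)$ equals
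\[
 \sum_i\bigl\{G_I^{-1}\1(i\text{ regular on }I)\,\cL_ie_i(t)-G^{-1}e_i(t)\bigr\}.
\]
Since $\cL_i$ reproduces constants and $\|e_i\|_{\cV}\leq2L$, a regular unit has $|\cL_ie_i(t)-e_i(t)|\leq Cb^{1/2}$. Its summand is bounded by $C(b^{1/2}+f_I)/G$, while an irregular unit's summand is bounded by $C/G$. The displayed sum is thus conditionally sub-Gaussian with variance proxy $C(b+f_I)/n$.

Lemma~\ref{lem:count} gives $\E e^{Gf_I}\leq e^{CG/\nu}$, and hence $\E\max_If_I\leq C\{\nu^{-1}+(\log n)/n\}$. The expected maximum of the absolute displayed sum over the evaluation points is therefore at most
\[
 C\Bigl\{\frac{\log n}{n}\Bigl(b+\frac1\nu+\frac{\log n}{n}\Bigr)\Bigr\}^{1/2}
 \leq Cn^{-1/2}+C\Bigl(\frac{\log n}{n\lambda b}\Bigr)^{1/2}.
\]
Finally, $\E\|\bar e\|_\infty\leq C(\E\|\bar e\|_{\cV}^2)^{1/2}\leq Cn^{-1/2}$.
\end{proof}
Under Assumption~\ref{ass:strata}, all strata contain at least $n/(2A)$ units except with probability $Ce^{-cn}$. The frequencies in \eqref{eq:est} have mean squared error $O(1/n)$. Because $\widehat\tau$ is truncated, \eqref{eq:upper2}--\eqref{eq:upperinf} also hold for $\widehat\tau-\tau_0$, with $\mathcal B$ summed over strata.

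\subsection*{A family of concealed effects}
Let $X$ be constant. Let $D$ be a fair Bernoulli variable, $S$ a uniform schedule, and $\zeta=\pm L/2$ a symmetric sign variable, all independent. Let the measurement errors be independent $N(0,\sigma_\varepsilon^2)$ variables. For a function $\tau$ and $\delta\in[0,\infty]$, define
\begin{equation}\label{eq:family}
 Y_0=-D\sum_{t\in\{t_{11},\ldots,t_{1m}\}}\tau(t)\1(\Pi_t>\delta)\psi_t,\qquad
 Y_1^0=Y_0+\zeta,\qquad Y_1^1=Y_1^0+\tau.
\end{equation}
Here $\Pi_t$ and $\psi_t$ come from Lemma~\ref{lem:interp}(ii), applied to all $2m$ times. The causal conditions and Assumption~\ref{ass:obs} hold, with $\tau_0=\tau$ and $\mu_0=0$. The measurements are
\begin{equation}\label{eq:visible}
 Z_{0j}=\varepsilon_{0j},\qquad Z_{1j}=\zeta+D\tau(t_{1j})\1(\Pi_{t_{1j}}\leq\delta)+\varepsilon_{1j}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:ident}]
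Take $\kappa=1/2$, $\delta=0$, and constant $\tau$. The law of \eqref{eq:visible} does not depend on $\tau$. Now $0\leq\psi_t\leq1$ and at most two supports overlap, so $\|Y_0\|_\infty\leq2|\tau|$. Moreover, $\|Y_0\|_{H^1}\leq C|\tau|\sum_t\Pi_t^{-1}$. Lemma~\ref{lem:volume}(ii) gives $P(\Pi_t\leq u)\leq Cmu^2$, so $\E\Pi_t^{-p}<\infty$ for $p<2$. Compare $\tau=0$ with a sufficiently small positive constant.
\end{proof}

For $0<a\leq1$, put $M=\lceil a^{-1/\gamma}\rceil$ and
\[
 \tau_\theta(t)=c_*a\sum_{j=1}^M\theta_j\chi\{2(Mt-j)+1\},\qquad\theta\in\{0,1\}^M.
\]
These bumps have disjoint supports. Since $\gamma\geq1$, both $\|\tau_\theta\|_{C^\gamma}$ and $\|\tau_\theta\|_{\cV}$ are at most $Cc_*$. Assumption~\ref{ass:change} therefore holds for small $c_*$.

\begin{lemma}[Testing bounds]\label{lem:test}
Suppose the measurements have the form \eqref{eq:visible}, with $P(\Pi_{t_{1j}}\leq\delta\mid t_{1j})\leq Cq$. For every sufficiently small fixed $c_*$, the following hold for all estimators, even if the $\zeta_i$ are revealed.
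\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $nmq\,a^{2+1/\gamma}\leq1$, then $\max_\theta\E_\theta\|\widehat\tau-\tau_\theta\|_2^2\geq ca^2$.
\item If $nmq\,a^{2+1/\gamma}\leq\log n$ and $a\leq n^{-c'}$ for a fixed $c'>0$, then $\max_\theta P_\theta(\|\widehat\tau-\tau_\theta\|_\infty\geq ca)\geq c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $(D_i,S_i,\zeta_i)_{i\leq n}$, the experiment is a Gaussian shift. If $\theta,\theta'$ differ in one coordinate, their Kullback--Leibler divergence is at most
\[
 Cnmq\|\tau_\theta-\tau_{\theta'}\|_2^2\leq Cc_*^2\,nmq\,a^{2+1/\gamma}.
\]
Each of the $M$ coordinates contributes a constant times $c_*^2a^2/M$ to the squared distance. Assouad's lemma \citep[Theorem~2.12]{tsybakov2009} gives (i). For (ii), use the zero function and the $M$ single bumps. Their mutual uniform distances are $c_*a$. Their divergences from the zero function are at most $Cc_*^2\log n\leq(\log M)/10$, so Fano's inequality gives the claim.
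\end{proof}

Two lower bounds hold in every class $\cP(C^\kappa)$ and $\cP(H^\ell)$. Taking $\delta=\infty$, $q=1$, and $a=\rho_0$ makes $Y_0=0$ and gives $\cR_2\geq c\rho_0$. Next take $Y_0=0$ and $\Delta Y=D\zeta$, with $P(\zeta=L/2)$ equal to $1/2$ or $1/2+1/(4\sqrt n)$. The two sample laws have bounded divergence, which gives $\cR_2,\cR_\infty\geq cn^{-1/2}$.

\subsection*{Minimax rates}
\begin{proof}[Proof of Theorem~\ref{thm:holder}]
Both solutions of \eqref{eq:rho} are at most one. For $a\leq1$ we have $F_\kappa(m^\kappa a)\geq a^{1/\min(\kappa,1)}$, so $\rho\leq\rho_\infty\leq n^{-c'}$ for some $c'>0$.

For the upper bounds, \eqref{eq:contrast} gives $|\beta|\leq L\delta$ and $\mathcal B\leq C\lambda\delta^2$. With $\delta=\rho$, we have $b^\gamma\leq\rho$ and $n\lambda b\asymp\rho^{-2}$; apply \eqref{eq:upper2}. With $\delta=\max(\rho_\infty,1/n)$, we have $b^\gamma\leq\delta$, $1/n\leq b\leq1/\log n$, and
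\begin{equation}\label{eq:count}
 n\lambda b\geq c\rho_\infty^{-2}\log n.
\end{equation}
Now apply \eqref{eq:upperinf}.

For the lower bounds, use \eqref{eq:family} with $\tau=\tau_\theta$ and $\delta=a$. Lemma~\ref{lem:interp}(ii) gives $\|Y_0\|_{C^\kappa}\leq Cc_*\leq L$ almost surely. By Lemma~\ref{lem:volume}(ii), Lemma~\ref{lem:test} applies with $q=F_\kappa(m^\kappa a)$. Take $a=\rho$ in part (i) and $a=\rho_\infty$ in part (ii).

It remains to verify \eqref{eq:explicit}. Put $u_0=m^\kappa\rho_0$. If $u_0\geq1$, then $\rho=\rho_0$ and the second term in \eqref{eq:explicit} is at most $\rho_0$. Otherwise $u=m^\kappa\rho<1$ and $F_\kappa(u)u^{2+1/\gamma}=u_0^{2+1/\gamma}$, so $\rho\geq\rho_0$ and $\log(e/u)\asymp\Lambda_\kappa$. Substituting \eqref{eq:F} into \eqref{eq:rho} gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
In $\mathcal Q_\epsilon$, $\E(\|Y_0'\|_\infty^2\mid D,S)\leq C$. Rule \eqref{eq:rule} with $\kappa=1$ therefore has $\mathcal B\leq C\lambda\delta^2$ and $\lambda\asymp\delta$. Taking $\delta=n^{-\gamma/(3\gamma+1)}$ and $b\asymp\delta^{1/\gamma}$ in \eqref{eq:upper2} proves the upper bound.

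For the lower bound, modify \eqref{eq:family}. Set $\zeta=0$ and $\delta=a$. Let $\Pi_t$ be the product of all $2m-1$ distances from $t$, and let $\psi_t$ be the Lagrange basis polynomial for $t$ on the full schedule. Its coefficients have absolute sum at most $2^{2m-1}/\Pi_t$. The coefficients of the resulting baseline thus have absolute sum at most $m2^{2m-1}c_*\leq\epsilon$.

Add to both periods an independent polynomial of degree less than $2m$ with standard Laplace coefficients. The resulting law belongs to $\mathcal Q_\epsilon$. Revealing and subtracting this polynomial returns \eqref{eq:visible}. Given $t$, the distances are independent with densities at most two, so $P(\Pi_t\leq a\mid t)\leq CF_{2m-1}(a)$. Apply Lemma~\ref{lem:test}(i) with $a$ solving $nmF_{2m-1}(a)a^{2+1/\gamma}=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
Set $\kappa=\ell-1/2$, $F=F_\kappa$, and $u_0=m^\ell\rho_0$. Write the tolerance as $\delta=vm^{-\kappa}$, with $0<v\leq1$. Cauchy--Schwarz gives $[Y_0]_{\kappa,B}^2\leq\int_B(Y_0^{(\ell)})^2$. Each bin supplies at most one contrast, so rule \eqref{eq:rule} satisfies
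\begin{equation}\label{eq:sobup}
 \mathcal B/\lambda\leq C\delta^2/\lambda=Cm^{-2\ell}v^2/F(v).
\end{equation}
For the family \eqref{eq:family} with $\tau=\tau_\theta$, apply Lemmas~\ref{lem:interp}(ii) and \ref{lem:volume}(ii) on the ranges $2^j\delta<\Pi_t\leq2^{j+1}\delta$. This gives
\begin{equation}\label{eq:soblow}
 \E\|Y_0\|_{H^\ell}^2\leq Cc_*^2a^2m\,\E\{\Pi_t^{-2}\1(\Pi_t>\delta)\}
 \leq Cc_*^2a^2m^{2\ell}v^{-2}\sum_{j\geq0}4^{-j}F(2^{j+1}v).
\end{equation}

\emph{Case $u_0\geq1$.} The asserted rate is $n^{-1/2}+\rho_0$, whose lower bound was proved above. For the upper bound, use \eqref{eq:upper2} and \eqref{eq:sobup} with $v=1$ and $b\asymp\rho_0^{1/\gamma}$.

\emph{Case $u_0<1$ and $\ell\geq2$.} By concavity of $F$, the function $a(v)=m^{-\ell}vF(v)^{-1/2}$ increases continuously from $0$ to $m^{-\ell}$. Choose $v\in(0,1)$ so that $a=a(v)$ solves
\[
 nmF(v)a^{2+1/\gamma}=1.
\]
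With $b\asymp a^{1/\gamma}$, \eqref{eq:upper2} and \eqref{eq:sobup} bound the risk by $C(n^{-1/2}+a)$. Concavity also bounds the sum in \eqref{eq:soblow} by $4F(v)$. The family therefore lies in $\cP(H^\ell)$ for small $c_*$, and Lemma~\ref{lem:test}(i) with $q=F(v)$ gives the matching lower bound.

To evaluate $a$, put $u=m^\ell a$. From $v\leq F(v)\leq1$ and the defining equation, $v\leq u\leq v^{1/2}$ and $u^2\leq u_0\leq u$. Consequently $a\geq\rho_0$ and
\[
 F(v)=u^2\{F(v)/v\}^2\asymp m^{2\ell}a^2\Lambda_\ell^{2\ell-4}.
\]
Substitution gives the stated rate.

\emph{Case $u_0<1$ and $\ell=1$.} Now $F(v)=\min(v^2,1)$, and the sum in \eqref{eq:soblow} is at most $Cv^2\log(e/v)$. Take
\[
 v=u_0^{1+1/(2\gamma)},\qquad a=m^{-1}\{\log(e/v)\}^{-1/2}\asymp m^{-1}\Lambda_1^{-1/2}.
\]
The family lies in $\cP(H^1)$ for small $c_*$, and $nmv^2a^{2+1/\gamma}\leq nm\rho_0^{2+1/\gamma}=1$. Lemma~\ref{lem:test}(i) gives the lower bound.

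For the upper bound, designate one pair in each eligible bin, once and for all. Put $J=\lceil\Lambda_1\rceil$. For $2\leq j\leq J+1$, let $\widehat\tau_j$ be \eqref{eq:est} computed from the pairs with $2^{-j}<mh_1\leq2^{1-j}$. This rule has intensity $\lambda_j=m2^{-j}$. Since $2^j\leq C/u_0$, we have $n\lambda_j\geq c$ and may take $b_j\asymp(n\lambda_j)^{-1/(2\gamma+1)}$.

Let $\mathcal E_j$ be the expected integral of $(Y_0')^2$ over the bins retained by rule $j$. Different rules retain disjoint bins, so $\sum_j\mathcal E_j\leq L^2$. By \eqref{eq:contrast}, rule $j$ has $\mathcal B/\lambda_j\leq Cm^{-2}\mathcal E_j$. Hence \eqref{eq:upper2} gives
\[
 (\E\|\widehat\tau_j-\tau_0\|_2^2)^{1/2}\leq C\bigl(n^{-1/2}+2^{j/2}\rho_0+m^{-1}\mathcal E_j^{1/2}\bigr).
\]
The middle term is at most $Cm^{-1}u_0^{1/2}\leq Cm^{-1}\Lambda_1^{-1/2}$. Also, $J^{-1}\sum_j\mathcal E_j^{1/2}\leq LJ^{-1/2}$. By Minkowski's inequality, $J^{-1}\sum_j\widehat\tau_j$ attains the stated rate.
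\end{proof}

\subsection*{Efficiency and simultaneous coverage}
\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Let $H(m,a)=nmF_\kappa(m^\kappa a)a^{2+1/\gamma}$. For $z\geq1$, we have $F_\kappa(u)\leq F_\kappa(zu)\leq z^{1/\min(\kappa,1)}F_\kappa(u)$. Multiplying either argument of $H$ by $z$ therefore multiplies $H$ by a factor between $z$ and $z^C$. Direct substitution gives $H(m_n^*,n^{-1/2})\asymp\log n$, and $H(m_n,\rho_\infty)=\log n$ by definition. Thus
\begin{equation}\label{eq:equiv}
 m_n/m_n^*\to\infty\iff H(m_n,n^{-1/2})/\log n\to\infty\iff\sqrt n\rho_\infty\to0.
\end{equation}

\emph{Curve errors.} Under (i), $\sqrt n\delta\to0$, and \eqref{eq:count} gives $\nu/\log n=\lambda b/\log n\to\infty$. There are at most $n^2$ unit--cell pairs. By Lemma~\ref{lem:count}, all are regular with probability tending to one, and we work on this event. Put $e_i=\Delta Y_i-\mu_{D_i}(X_i)$. As in \eqref{eq:decomp}, uniformly in $i$ and $t$,
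\[
 U_i:=\widehat{\Delta Y}_i-\Delta Y_i=O(\delta)+\cL_i\widetilde\varepsilon_i+(\cL_ie_i-e_i).
\]
We claim that, for $c_i=\widehat w_i$ and for $c_i=\xi_i\widehat w_i$,
\begin{equation}\label{eq:transfer}
 \Bigl\|n^{-1/2}\sum_ic_iU_i\Bigr\|_\infty=o_p(1),\qquad \max_i\|U_i\|_\infty=o_p(1).
\end{equation}
Condition on all $(D_i,X_i,S_i)$ and all auxiliary randomization, including the multipliers. Then the $c_i$ are fixed, and $\bar c^{\,2}=n^{-1}\sum_ic_i^2$ is $O_p(1)$.

The first term of $U_i$ contributes $O(\bar c\sqrt n\delta)$ to the normalized sum. The second is piecewise polynomial, with pointwise sub-Gaussian variance proxy $C/\nu$. Both its normalized sum and its maximum over units are therefore $O_p\{(\log n/\nu)^{1/2}\}$ in uniform norm.

For the third term, use the Hilbert norm $\|f\|_I^2=b^{-1}\int_If^2+b\int_I(f')^2$. It dominates $c\sup_I|f|^2$ and is equivalent to $\sup_I|f|^2$ on polynomials of degree less than $r$. The smoother reproduces constants and has bounded absolute weight sum. The oscillation of $e_i$ on $I$ is at most $\{b\int_I(e_i')^2\}^{1/2}$. Hence
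\[
 \sum_I\|\cL_ie_i-e_i\|_I^2\leq Cb\|e_i'\|_2^2\leq Cb.
\]
These terms are conditionally independent and centered by (T1). Their normalized sum thus has conditional expected squared uniform norm at most $Cb\bar c^{\,2}$. Since $b\to0$, \eqref{eq:transfer} follows.

\emph{Expansion.} The remaining step follows the cross-fitting argument of \citet{nie2026}. Let $h_k(W)$ be the score with true change curve and fold-$k$ nuisance fits, minus $w_0\{\Delta Y-\mu_0(X)\}$. Write $P$ for expectation over an independent $W$. Boundedness and Assumption~\ref{ass:nuis} give $P\|h_k\|_{\cV}^2=o_p(1)$. Conditioning on $X$ gives
\[
 Ph_k=P\Bigl\{\frac{\widehat\pi^{(-k)}-\pi_0}{1-\widehat\pi^{(-k)}}\,(\widehat\mu_0^{(-k)}-\mu_0)\Bigr\},
\]
so $\|Ph_k\|_\infty=o_p(n^{-1/2})$. Given the training records, Chebyshev's inequality in $\cV$ shows that the fold average of $h_k-Ph_k$ is also $o_p(n^{-1/2})$. With $k(i)$ denoting the fold of unit $i$,
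\[
 \widehat p(\widehat\tau_{\rm DR}-\tau_0)=\frac1n\sum_i\{p_0\phi(W_i)+h_{k(i)}(W_i)+\widehat w_iU_i\}.
\]
Since $\widehat p-p_0=O_p(n^{-1/2})$ and $\phi$ is centered and bounded in $\cV$, \eqref{eq:transfer} proves (i).

\emph{Coverage.} We have
\[
 \widehat p\,\widehat\phi_i-p_0\phi(W_i)=\widehat w_iU_i+h_{k(i)}(W_i)-D_i(\widehat\tau_{\rm DR}-\tau_0).
\]
For each term on the right, both the average squared uniform norm and the uniform norm of the normalized multiplier sum are $o_p(1)$. This follows from \eqref{eq:transfer} for the first term, from $n^{-1}\sum_i\|h_{k(i)}(W_i)\|_{\cV}^2=o_p(1)$ for the second, and from (i) for the third.

The functions $\phi(W_i)^2$ are uniformly bounded and equicontinuous, so $\|\widehat\sigma-\sigma\|_\infty=o_p(1)$. The central limit theorem in $\cV$ gives $n^{-1/2}\sum_i\phi(W_i)\Rightarrow\mathbb Z$ in $C[0,1]$. By the conditional multiplier theorem \citep[Theorem~2.9.6]{vdvw1996}, $n^{-1/2}\sum_i\xi_i\phi(W_i)$ has the same limit conditionally in probability. Unconditional $o_p(1)$ errors are conditionally negligible by Markov's inequality. Thus $\widehat c_{1-\alpha}$ converges in probability to the $(1-\alpha)$ quantile of $\|\mathbb Z/\sigma\|_\infty$, and Slutsky's theorem gives (ii).

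\emph{Necessity.} If $m_n/m_n^*\not\to\infty$, then \eqref{eq:equiv} gives $\sqrt n\rho_\infty\geq c$ along a subsequence. Use the family \eqref{eq:family} with $\delta=a=\rho_\infty$. Throughout this family, $\pi_0=1/2$, $\mu_0=0$, and $\phi(W)=2(2D-1)\zeta$, so $\sigma\equiv L$. For any estimator $\widehat\tau$, the curve $\widehat\tau-n^{-1}\sum_i\phi(W_i)$ can be computed once the $\zeta_i$ are revealed. By Lemma~\ref{lem:test}(ii), under some member of the family its uniform distance from $\tau_0$ is at least $c\rho_\infty$ with probability at least $c$. Along the subsequence, this contradicts \eqref{eq:linear}.
\end{proof}

\end{document}
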